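# When Do Attack Directions Matter? Encoding Dichotomies for Conflict Graphs of Bounded Clique-width and Mim-width

Claude

*Autonomous unpublished manuscript*

## Abstract

Argumentation frameworks of small *directed* clique-width can be translated into SAT instances of small clique-width. Small clique-width of the *undirected* conflict graph gives no such guarantee. We ask which conflict graphs admit narrow encodings however their attacks are directed, with mutual attacks and self-attacks allowed.

We answer this for the stable, complete and admissible semantics on all hereditary classes of bounded clique-width, and more generally of bounded mim-width. The three semantics have different boundaries, given by four, nine and two explicit graph families. If a class contains none of the relevant families in full, its frameworks have encodings of width $O(\log n)$. Extensions can then be counted in polynomial time, given a decomposition; for clique-width none is needed. Otherwise some frameworks require width $\Omega(n)$, unconditionally, and counting is #P-hard.

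For admissible sets we also treat *every* hereditary class. Encodings of polylogarithmic width exist for all directions exactly when a matching parameter of the conflict graphs is polylogarithmic. In that case they can be found in quasi-polynomial time.

## 1 Introduction

A structure-aware reduction turns a decomposition of an instance into a decomposition of a formula. This makes the following result available for the original problem.

**Proposition 1** ([2]). *Given a $k$-expression of its directed incidence graph, the models of a CNF formula $\varphi$ can be counted in time $2^{O(k)}\cdot\mathrm{poly}(|\varphi|)$.*

Mahmood, Hecher, Groven and Fichte [1] develop such reductions for abstract argumentation [3], guided by a $k$-expression of the directed attack graph. They point out that directions cannot simply be dropped: two frameworks on the same triangle can have different numbers of stable extensions.

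That example shows that the formula must depend on the directions. It does not show that its width must. On a complete conflict graph, for instance, the directed clique-width is unbounded, yet no extension has two members. So we ask: *which undirected conflict graphs have narrow encodings for every choice of directions?* By Proposition 1, logarithmic width is the natural target.

*The contributions* are the following.

1. For hereditary classes of bounded mim-width, we prove a **dichotomy for each of the stable, complete and admissible semantics** (Theorems 10 and 12, Table 1). The worst-case encoding width is $O(\log n)$ or linear, with nothing in between.
2. We show that the logarithm is necessary, even for cographs of independence number two (Proposition 13). None of our width lower bounds uses a complexity assumption.
3. For **admissible sets on arbitrary hereditary classes**, we characterize when polylogarithmic width is always possible (Theorem 15). The mere existence of such encodings then implies quasi-polynomial counting algorithms for all three semantics.

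| | stable | complete | admissible |
|---|---|---|---|
| Obstruction families | 4 | 9 | 2 |
| No family contained: width | $O(\log n)$, bijective | $O(\log n)$ | $O(\log n)$, bijective |
| No family contained: counting† | polynomial | polynomial | polynomial |
| Some family contained: width | $\Omega(n)$ | $\Omega(n)$ | $\Omega(n)$ |
| Some family contained: counting | #P-hard | #P-hard | #P-hard |

*Table 1: Results for hereditary classes of bounded mim-width, where $n$ is the number of arguments. The lower bounds use mutual attacks, and for complete semantics also self-attacks. †Given a layout of bounded mim-width. One can be computed for graphs of bounded clique-width and for interval, circular-arc and permutation graphs.*

**Related Works.** Argumentation is tractable for bounded treewidth [4] and bounded directed clique-width [5]. Stable extensions are the kernels of the reversed attack graph. Kernels have been studied under restricted orientations [6] and under a directed version of mim-width [7].

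The closest work is by Jartoux [8], who counts kernels under arbitrary orientations of fuzzy circular interval graphs and threshold graphs. He also proves hardness on cographs, using one of our four stable families. Our results recover polynomial-time counting on both of his classes and place his hardness construction within a dichotomy.

Passing neighborhoods across cuts is the method of [9, 10]. For stable extensions we use Yolov's description of traces of maximal independent sets [11]. Bounding encoding width through communication complexity follows Mengel and Wallon [12], and vertex covers of expanders are a standard hard case; see [13]. Theorem 15 relies on a theorem of Chudnovsky, E S and Lokshtanov [14].

## 2 Preliminaries

**Abstract Argumentation.** An *argumentation framework* (AF) is a directed graph $F=(A,R)$; we assume $n=|A|\ge2$. Let $N^+(S)$ be the set of arguments attacked by $S$, and $N^-(S)$ the set of attackers of $S$. A set $S$ is

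- *stable* if $S=A\setminus N^+(S)$;
- *admissible* if $S\cap N^+(S)=\emptyset$ and $N^-(S)\subseteq N^+(S)$;
- *complete* if it is admissible and contains every $a$ with $N^-(a)\subseteq N^+(S)$.

Put $U(S)=A\setminus(S\cup N^+(S))$. An admissible set $S$ is complete if and only if every member of $U(S)$ has an attacker in $U(S)$. Throughout, $\sigma\in\{\mathrm{stab},\mathrm{comp},\mathrm{adm}\}$, and $\sigma(F)$ is the set of $\sigma$-extensions.

The *conflict graph* of $F$ joins two distinct arguments when at least one attacks the other. In this graph, $N(S)$ is the set of vertices with a neighbor in $S$. For admissible $S$ we have $N(S)=N^+(S)$. An AF is *over* a class $\mathcal G$ if its conflict graph belongs to $\mathcal G$. A class is *hereditary* if it is closed under induced subgraphs.

**Encodings.** A *$\sigma$-encoding* of $F$ is a CNF formula with variables $e_a$ for $a\in A$, and any number of auxiliary variables, whose models project exactly onto $\sigma(F)$. It is *bijective* if each extension comes from one model. As in [1], its *width* is the directed clique-width of its incidence graph, where arc directions record signs. Width $n+2$ is always achievable.

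**Layouts.** A *layout* of a graph on $A$ is a rooted binary tree with leaf set $A$. A node $b$, with set $A_b$ of leaves below it, defines a *cut* with *sides* $A_b$ and $\overline{A_b}=A\setminus A_b$. The layout has *mim-width* at most $k$ if, for each cut, the bipartite graph of crossing edges has no induced matching with more than $k$ edges.

Layouts of bounded mim-width are computable in polynomial time for graphs of bounded clique-width [15], and for interval, circular-arc and permutation graphs [9].

Call a matching *half-independent* if one can choose an end of each edge so that the chosen ends are pairwise nonadjacent. The *half-independent width* of a layout is the largest size of such a matching whose edges all cross one cut. Both widths of a graph $G$ are minima over its layouts, and we write $\mathrm{hw}(G)$ for the second.

**Obstructions.** Two vertex sets are *complete* to each other if all edges between them are present. They are *matched* if the edges between them form a perfect matching.

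**Definition 2.** Let $P,Q,Z$ be disjoint sets of $t$ vertices each, with $P$ independent. The *obstructions of order $t$* are as follows.

- **adm:** $Z$ is complete to $P$. The set $Q$ is omitted.
- **comp:** $P$ and $Q$ are matched, and either (i) $Z$ is complete to $P$, or (ii) $Z$ is independent and complete to $Q$.
- **stab:** $P$ and $Q$ are matched, $Q$ is independent, and $Z$ is complete to $P$.

Other adjacencies are arbitrary. A class is *$\sigma$-obstructed* if its members contain $\sigma$-obstructions of every order.

By Ramsey's theorem and its bipartite version, we may assume that $Q$ and $Z$ are each a clique or an independent set, and that $Z$ has all or none of the possible edges to each of $P$ and $Q$. This leaves two families for adm, four for stab, and eight for comp of type (i).

A remaining obstruction of type (ii) is also of type (i) if $Z$ is complete to $P$. If $Q$ is independent, it becomes one after swapping $P$ and $Q$. So type (ii) adds only a *ninth family*: $Q$ is a clique, and there are no edges between $Z$ and $P$. A hereditary class is $\sigma$-obstructed exactly when it contains all members of one of the families for $\sigma$.

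**Example 3.** Every stab-obstructed class is comp-obstructed, and every comp-obstructed class is adm-obstructed. Both converses fail at bounded clique-width.

Threshold graphs are adm-obstructed. They have no comp-obstruction of order two, since nonadjacent vertices have nested neighborhoods. The comp-obstructions of type (i) in which $Q\cup Z$ is a clique are split graphs, so they have no stab-obstruction of order two. ◁

**Tools.** We write $\mathrm{tw}$ for treewidth and $\omega$ for clique number. The *tree-independence number* of a graph is the least $a$ for which some tree decomposition has no bag containing $a+1$ independent vertices.

**Proposition 4.**

1. ([16, 17]) *An $n$-vertex graph with no induced matching of more than $w$ edges has $n^{O(w)}$ maximal independent sets. They can be listed in time $n^{O(w)}$.*
2. ([18]) *Every graph $H$ has a subgraph $W$ of maximum degree at most three with $\mathrm{tw}(H)\le(\mathrm{tw}(W)+2)^{O(1)}$.*
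3. ([14, Theorem 1.1]) *Suppose all graphs $K$ with at least three vertices in a hereditary class satisfy $\mathrm{tw}(K)\le(\omega(K)\log|K|)^{O(1)}$. Then they have tree-independence number $(\log|K|)^{O(1)}$.*
4. ([19]) *If $K$ has tree-independence number $a$, a tree decomposition whose bags have independence number at most $8a$ can be found in time $2^{O(a^2)}|K|^{O(a)}$.*

## 3 Encodings Guided by the Conflict Graph

Fix an AF $F$ and a layout of its conflict graph. Statements marked ⋆ are proved after the references.

### 3.1 Passing Messages Along a Layout

In a *channel*, every argument $a$ selects a set $M(a)\subseteq A$ from a menu of at most $n+1$ sets. An argument is *hit* if it belongs to a selected set. The *message* of a side $L$ is $\bigcup_{a\in L}M(a)\setminus L$.

Let $u_b$ and $d_b$ be the messages of $A_b$ and $\overline{A_b}$. They are the unique solution of the following equations, where $a$ is a leaf, $rt$ is the root, and $b$ has children $l,r$:

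$$u_a=M(a)\setminus\{a\},\qquad u_b=(u_l\cup u_r)\setminus A_b, \tag{1}$$

$$d_{rt}=\emptyset,\qquad d_l=(d_b\cup u_r)\cap A_l,\qquad d_r=(d_b\cup u_l)\cap A_r. \tag{2}$$

Argument $a$ is hit exactly when $a\in d_a\cup M(a)$.

We use a constant number of channels and give each argument a constant number of bits, including $e_a$. A *leaf condition* is an efficiently testable condition on one argument's bits, its selections, and the channels in which it is hit.

**Lemma 5 (CW-Awareness).** *Suppose we are given leaf conditions and, for each channel and side, a list of at most $m$ sets, where $m\ge n$. In time $\mathrm{poly}(m)$ one can construct a CNF formula of width $O(\log m)$. Its models correspond bijectively to the choices of bits and selections that satisfy the leaf conditions and produce only listed messages. The models can be counted in the same time, also with weights $\pm1$ on the bits.*

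*Proof.* Remove duplicates from lists and menus. Give each node $b$ a block of at most $p=O(\log m)$ variables storing the list positions of $u_b$ and $d_b$ in every channel. A leaf block also stores the argument's bits and selections.

Each constraint concerns a node and its children. Forbid each illegal assignment to these blocks by one clause. Uniqueness in (1) and (2) gives the bijection.

Build the incidence graph bottom-up. After node $b$, the variables of its block have distinct colors in $[p]$, and all other vertices have one inactive color. At an inner node, move the child blocks to two fresh color ranges and take the union with the new block. Introduce each clause with a spare color, add its arcs, and make it inactive. Then make the child blocks inactive. Leaves are handled likewise. This uses $3p+2$ colors.

For counting, sum bottom-up over the $\mathrm{poly}(m)$ assignments to each block. ∎

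**Intuition.** Directions determine which messages occur. We will show that the conflict graph alone can limit how many occur. The next definition records what is needed.

**Definition 6.** The layout is *$w$-tame* for $(F,\sigma)$ if every side $L$ has a list of at most $n^w$ sets such that

- **(T1)** the list contains $N^+(S\cap L)\setminus L$ and $N^-(S\cap L)\setminus L$ for every $S\in\sigma(F)$.

For $\sigma=\mathrm{comp}$ we also require one set $B\subseteq A$ such that

- **(T2)** the list contains $(N^+(U(S)\cap L)\cap B)\setminus L$ for every $S\in\sigma(F)$;
- **(T3)** every half-independent matching across a cut whose chosen ends avoid $B$ has at most $w$ edges.

Write $S=\{a:e_a\text{ is true}\}$ and $U=U(S)$. The encodings are as follows.

**Stable Extensions.** In channel 1, argument $a$ selects $N^+(a)$ if $a\in S$, and $\emptyset$ otherwise. We require that $a\in S$ exactly when $a$ is not hit.

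**Admissible Extensions.** Use channel 1 and a channel 2 with $N^-(a)$ in place of $N^+(a)$. No member of $S$ may be hit in channel 1. Every argument hit in channel 2 must be hit in channel 1.

**Complete Extensions.** Start with the admissible encoding. Each leaf then knows whether its argument lies in $U$. Add two channels, in which arguments not mentioned select $\emptyset$.

- In channel 3, each $a\in U$ selects $N^+(a)\cap B$. Every member of $U\cap B$ must be hit.
- In channel 4, each $a\in U\setminus B$ selects $\{f(a)\}$ for some attacker $f(a)$ of $a$. Every argument that is hit must lie in $U$.

Channels 1–3 use the lists of Definition 6. Channel 4 lists all sets of at most $2w$ arguments.

**Theorem 7 (Correctness).** *Given a $w$-tame layout with its lists and its set $B$, these constructions yield a $\sigma$-encoding of width $O(w\log n)$ in time $n^{O(w)}$. It is bijective for stab and adm. For all three semantics, $|\sigma(F)|$ is computable in time $n^{O(w)}$.*

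*Proof.* For stab and adm, the leaf conditions restate the definitions. The set $S$ determines all selections, and (T1) ensures that no extension is lost. Lemma 5 applies.

For comp, every model gives each member of $U$ an attacker in $U$, so $S$ is complete. Conversely, let $S$ be complete. By (T1) and (T2), we only have to choose $f$ so that the messages of channel 4 are small.

Declare all members of $U\setminus B$ alive and visit the nodes bottom-up. At node $b$, while $A_b$ contains distinct alive arguments $x,v$ with $x$ attacking $v$, set $f(v)=x$ and declare $v$ dead. Let $J_b$ be the set of members of $A_b$ alive after this visit. It is independent and avoids $B$. Finally, give each member of $J_{rt}$ any attacker in $U$.

Suppose the cut at $b$ separates $v$ from $f(v)$. If $v\notin J_{rt}$, then $f(v)$ was assigned at a proper ancestor of $b$, with both arguments still alive. So one of them lies in $J_b$.

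Now choose one sender $v$ for each element of a message across this cut. The pairs $\{v,f(v)\}$ form a matching in which every edge meets $J_b$ or $J_{rt}$. By (T3), the message has at most $2w$ elements.

To count complete extensions, replace channel 4. An extra bit chooses a subset $T\subseteq U\setminus B$, each $a\in T$ selects $N^-(a)$, and no member of $U$ may be hit. Thus $T$ ranges over the subsets of
$$T_S=\{a\in U\setminus B: a\text{ has no attacker in }U\},$$
which is an independent set.

For a side $L$, take a minimal $D\subseteq T\cap L$ with $N^-(D)\setminus L=N^-(T\cap L)\setminus L$. Each member of $D$ has an attacker outside $L$ that attacks no other member. Hence $|D|\le w$ by (T3), and the lists $\{N^-(D)\setminus L:|D|\le w\}$ suffice.

Weight each model by $(-1)^{|T|}$. A set $S$ accepted by channels 1–3 contributes $1$ if $T_S=\emptyset$, and $0$ otherwise. The total is $|\mathrm{comp}(F)|$. ∎

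### 3.2 Conflict Graphs with Few Messages

**Lemma 8.** *A layout of half-independent width at most $w\ge1$ is $O(w)$-tame for all three semantics. Its lists are computable in time $n^{O(w)}$.*

*Proof.* Take $B=\emptyset$. Then (T3) is immediate, and (T2) asks only for the empty set. For (T1), take a minimal $D\subseteq S\cap L$ with $N^+(D)\setminus L=N^+(S\cap L)\setminus L$. Minimality matches the independent set $D$ into $\overline L$, so $|D|\le w$. The same holds for $N^-$. ∎

**Lemma 9 (⋆).** *Fix $k\ge1$ and $t\ge2$. If the conflict graph has no $\sigma$-obstruction of order $t$, every layout of mim-width at most $k$ is $O(1)$-tame for $(F,\sigma)$. The lists and the set $B$ are computable in polynomial time.*

*Proof (Sketch).* Apart from a few exceptional vertices, each cut is governed by a few sets that have $t$ common neighbors each. Excluding the obstruction leaves polynomially many ways for an extension to meet these sets. ∎

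Together with Theorem 7, the two lemmas give our upper bounds.

**Theorem 10 (Runtime-UBs).** *Let $\sigma\in\{\mathrm{stab},\mathrm{comp},\mathrm{adm}\}$.*

*(a) Given a layout of half-independent width at most $w\ge1$, one can compute $|\sigma(F)|$ and a $\sigma$-encoding of width $O(w\log n)$ in time $n^{O(w)}$.*

*(b) Let $\mathcal G$ be a class of bounded mim-width that is not $\sigma$-obstructed. Every AF over $\mathcal G$ has a $\sigma$-encoding of polynomial size and width $O(\log n)$. Given a layout of bounded mim-width, this encoding and $|\sigma(F)|$ are computable in polynomial time. If $\mathcal G$ has bounded clique-width, no layout need be given.*

*The encodings are bijective for stab and adm.*

Part (b) covers all three semantics on block graphs and on every claw-free class of bounded mim-width, for example.

Part (a) covers the fuzzy circular interval graphs of [8]. Order their vertices around the circle. The ends of the edges crossing a prefix cut lie in four intervals of the model, and each interval has independence number at most two. Hence $\mathrm{hw}\le8$.

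### 3.3 Credulous and Skeptical Reasoning

Adding $e_a$ or $\neg e_a$ as a leaf condition tests whether some extension contains or omits $a$. Both acceptance problems therefore have the running times of Theorem 10.

## 4 Lower Bounds: Are the Obstructions Necessary?

Fix a bipartition $(L,\overline L)$ of $A$. The *crossovers* of $S$ and $S'$ are $(S\cap L)\cup(S'\setminus L)$ and $(S'\cap L)\cup(S\setminus L)$. A family of extensions is *fooling* if any two distinct members have a crossover that is not an extension. We use the following form of the method of [12].

**Lemma 11.** *Let $F$ have a $\sigma$-encoding of width $k$, and let $\Gamma$ be any graph with $V(\Gamma)\subseteq A$. Some bipartition of $A$ is crossed by at least $\mathrm{tw}(\Gamma)/6$ edges of $\Gamma$ and has no fooling family larger than $8^k$.*

*Proof.* Take the parse tree of a $k$-expression of the incidence graph, with binary unions. Each node splits the variables and clauses into those created below it (*inside*) and the rest (*outside*). Identifying $a$ with $e_a$, it also splits $A$.

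Let $q$ be the largest number of edges of $\Gamma$ crossing one of these bipartitions. Put each vertex of $\Gamma$ into a bag at its leaf. For each edge, put both ends into all bags on the path between their leaves. The tree has degree at most three, so this is a tree decomposition with bags of size at most $6q+1$. Hence $q\ge\mathrm{tw}(\Gamma)/6$.

At any node, inside vertices of equal color have the same signed incidences to the outside. For a model, record three bits per color:

- whether an inside variable of that color is true;
- whether an inside variable of that color is false;
- whether the inside clauses of that color are satisfied by an outside variable.

If two models have the same record, the inside of one and the outside of the other together satisfy every clause. So models of distinct members of a fooling family have distinct records. ∎

**Theorem 12 (Obstruction LB).** *Let $\mathcal G$ be hereditary and $\sigma$-obstructed. For infinitely many $n$, some AF over $\mathcal G$ with $n$ arguments has only $\sigma$-encodings of width $\Omega(n)$. Computing $|\sigma(F)|$ over $\mathcal G$ is #P-hard under Turing reductions. Self-attacks are used only for $\sigma=\mathrm{comp}$.*

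*Proof.* Fix one of the families for $\sigma$ that $\mathcal G$ contains. Let $H$ be a graph with at least one edge. By heredity, $\mathcal G$ contains the graph of this type with $P=\{p_i\}$ and $Q=\{q_i\}$ indexed by $V(H)$, and $Z=\{z_e\}$ indexed by $E(H)$.

Edges become mutual attacks unless stated otherwise. Except in the ninth family, direct $p_i\to z_e$ if $i\in e$, and $z_e\to p_i$ otherwise. In these families, direct any edges between $Z$ and $Q$ towards $Q$. We identify $P$ with $V(H)$.

*Stable.* A set avoiding $Z$ is stable exactly when it contains one vertex of each pair $p_i,q_i$ and its part in $P$ is a vertex cover of $H$. Each $z_e$ lies in just one maximal independent set. So there are at most $|Z|$ further candidates, and each can be tested.

*Admissible.* A nonempty $S\subseteq P$ is admissible exactly when it is a vertex cover. Indeed, an uncovered edge $e$ gives an attacker $z_e$ that $S$ does not attack. All other admissible sets lie in $Z$.

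If $Z$ is a clique, there are $|Z|+1$ candidates. If $Z$ is independent, a nonempty subset is admissible exactly when the corresponding edges have no common vertex. The number of admissible subsets of $Z$ is then
$$2^{|E(H)|}-\sum_{i}\bigl(2^{\deg i}-1\bigr)+|E(H)|.$$

*Complete, type (i).* Make $Q\cup Z$ self-attacking. As above, the admissible sets are $\emptyset$ and the vertex covers. All are complete, since an omitted $p_i$ has the attacker $q_i\in U(S)$.

*Complete, ninth family.* Make $Q$ self-attacking. Direct $q_i\to z_e$ if $i\in e$, and $z_e\to q_i$ otherwise. Every $S\subseteq P$ is admissible. It is complete exactly when each $z_e$ has an attacker in $U(S)$, that is, when $S$ is independent in $H$. A complete set meeting $Z$ has $N^+(S)=N(S)=Q$, so it must be $P\cup Z$.

In every case, $|\sigma(F)|$ differs from the number of vertex covers of $H$ by a polynomial-time computable amount. Counting vertex covers is #P-hard [20].

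For the width bound, let $H$ be a cubic expander, so that $\mathrm{tw}(H)=\Omega(n)$. Apply Lemma 11 with $\Gamma=H$. Since $H$ is cubic, the crossing edges contain an induced matching of $H$ with $r=\Omega(n)$ edges.

Choosing one end of each matching edge gives $2^r$ independent sets of $H$. Take the extensions associated with their complements, or with the sets themselves in the ninth family.

Two choices differ on some edge. One crossover leaves that edge uncovered, and the other contains both its ends. When complements are used, both crossovers contain the unmatched vertices of $H$ and so are nonempty. The family is therefore fooling, and $2^r\le8^k$. ∎

Theorems 10(b) and 12 give the dichotomies of Table 1. On the tractable side, the logarithm cannot be removed in general.

**Proposition 13 (Logarithmic LB).** *For infinitely many $n$, some AF whose conflict graph is a cograph of independence number two needs width $\Omega(\log n)$ under all three semantics.*

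*Proof.* Subdivide each edge of a cubic expander once, obtaining a bipartite graph $H$ with parts $P,Q$. Add $Z=\{z_q:q\in Q\}$. The conflict graph is the union of the cliques on $P\cup Z$ and $Q\cup Z$. All attacks are mutual, except that $q$ does not attack $z_q$, and $p$ does not attack $z_q$ when $pq\notin E(H)$.

Then $\{p,q\}$ is stable if $pq\in E(H)$, and it is not admissible otherwise. Lemma 11 yields an induced matching of $H$ with $\Omega(n)$ crossing edges. These edges form a fooling family, so $8^k=\Omega(n)$. ∎

We now drop the assumption on mim-width. For a graph $G$, let $G^*$ have as vertices the ordered pairs $(x,y)$ with $xy\in E(G)$. Two distinct pairs are adjacent if they share a vertex or their first entries are adjacent in $G$. Independent sets of $G^*$ are precisely the half-independent matchings of $G$, with the chosen ends written first.

**Lemma 14 (⋆).** *For every $t$ there is a constant $c$ with the following property. Let $G$ have no adm-obstruction of order $t$, and let $K$ be a nonempty induced subgraph of $G^*$. There is an AF with at most $2|K|$ arguments, whose conflict graph is an induced subgraph of $G$, such that the width $k$ of each of its adm-encodings satisfies*
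$$\mathrm{tw}(K)\le(2\,\omega(K)\,k)^c .$$

*Proof (Sketch).* The directions must be fixed before the encoding is known. Along a subcubic subgraph of large treewidth, we make arguments depend on nearby defenders. Every bipartition that cuts many dependencies then has a large fooling family. ∎

**Theorem 15 (Characterization).** *For every hereditary class $\mathcal G$, the following are equivalent.*

*(a) Every AF over $\mathcal G$ has an adm-encoding of width polylogarithmic in $n$.*

*(b) For $G\in\mathcal G$, the parameter $\mathrm{hw}(G)$ is polylogarithmic in $|V(G)|$.*

*If they hold, then for all three semantics $|\sigma(F)|$ and an encoding of polylogarithmic width can be computed from $F$ alone in quasi-polynomial time.*

*Proof.* Theorem 10(a) shows that (b) implies (a).

Assume (a). By Theorem 12, $\mathcal G$ excludes adm-obstructions of some order $t$. Let $\mathcal K$ be the hereditary class of induced subgraphs of the graphs $G^*$ with $G\in\mathcal G$. The AFs of Lemma 14 are over $\mathcal G$, so every $K\in\mathcal K$ with at least three vertices satisfies $\mathrm{tw}(K)\le(\omega(K)\log|K|)^{O(1)}$.

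By Proposition 4(3) and 4(4), we can find in quasi-polynomial time a tree decomposition of $G^*$ whose bags have polylogarithmic independence number.

For each vertex $v$ of $G$, the pairs containing $v$ form a clique of $G^*$, so some bag contains them all. Attach $v$ there as a new leaf. Root the tree and make it binary by duplicating bags.

If a tree edge separates the ends of $xy\in E(G)$, the bag at its upper end contains both $(x,y)$ and $(y,x)$. A half-independent matching across this tree edge thus gives an independent subset of one bag. Pruning unused branches and suppressing unary nodes leaves a layout of polylogarithmic half-independent width. This proves (b), and Theorem 10(a) gives the algorithms. ∎

## 5 Conclusion

On hereditary classes of bounded mim-width, finitely many obstruction families decide whether attack directions can make encoding and counting hard. This separates three semantics that have the same asymptotic bounds for directed clique-width in [1]. On threshold graphs, for instance, complete extensions can be counted in polynomial time, whereas counting admissible sets is #P-hard.

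The hard side concerns width and counting. Acceptance may remain easy there, as it does on bipartite frameworks [21]. We leave open the analogues of Theorem 15 for stable and complete extensions, bijective encodings for complete extensions, and the boundaries for the preferred, semi-stable and stage semantics.

## 6 Detailed Proofs

### Proof of Lemma 9

Call a set $D$ *$Y$-private* if each member of $D$ has a neighbor in $Y$ with no other neighbor in $D$. Subsets of private sets are private. If $Y\subseteq Y_1\cup\dots\cup Y_s$, every $Y$-private set is a union of $s$ sets, the $j$-th of which is $Y_j$-private. Taking a minimal subset shows:

**(P)** Every set $T$ has a $Y$-private subset $D$ with $N(D)\cap Y=N(T)\cap Y$.

**Claim 1.** *Suppose every $Y$-private subset of $T$ has at most $s$ elements. One can efficiently find $C\subseteq T$ with $|C|\le st$ such that $N(T\setminus C)\cap Y$ is covered by at most $s^t$ sets, each complete to $t$ vertices of $C$.*

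*Proof.* For $i=1,\dots,t$, apply (P) to $T\setminus(D_1\cup\dots\cup D_{i-1})$ to obtain $D_i$. Let $C=\bigcup_iD_i$. Every vertex of $N(T\setminus C)\cap Y$ has a neighbor in each $D_i$. So the common neighborhoods of the tuples in $D_1\times\dots\times D_t$ cover this set. ∎

Fix a cut $(L,\overline L)$. An $\overline L$-private subset of $L$ gives an induced matching in the graph of crossing edges, so it has at most $k$ elements. The same holds with the sides exchanged.

Apply Claim 1 in both directions, let $C$ be the union of the two resulting sets, and put
$$X=\bigl(N(L\setminus C)\cap\overline L\bigr)\cup\bigl(N(\overline L\setminus C)\cap L\bigr),\qquad w=2tk^t .$$
Then $|C|\le w$, and $X$ is covered by at most $2k^t$ sets, each having $t$ common neighbors. Consequently:

**(Q)** Among more than $w$ vertices of $X$, some $t$ have $t$ common neighbors.

If a vertex outside $C$ has a neighbor across the cut, that neighbor lies in $X$. Thus $S\cap X$ determines the sets in (T1) outside $C$, and there are at most $2^w$ possibilities inside $C$. For (T1), it suffices to list polynomially many candidates for $S\cap X$.

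**Admissible Extensions.** If $|S\cap X|>w$, then (Q) gives an adm-obstruction of order $t$. So we list all sets of size at most $w$.

**Stable Extensions.** By (Q), an induced matching of the conflict graph whose edges all meet $X$ has at most $w$ edges. We now argue as in [11].

Extend $S\cap X$ to a maximal independent subset $J$ of $X$. Proposition 4(1) lists the possibilities for $J$. Since $S$ is stable, $J\setminus S\subseteq N(S)$. By (P), some $(J\setminus S)$-private set $D\subseteq S$ satisfies $J\setminus S\subseteq N(D)$.

Both $D$ and $J$ are independent, so $D$ and one private neighbor per member form an induced matching. Hence $|D|\le w$. Finally, $S\cap X=J\setminus N(D)$, so it suffices to try all $J$ and $D$.

**Complete Extensions.** By (Q) and the absence of type (i), every independent $A$-private subset of $X$ has at most $w$ elements. So (P) gives $D\subseteq S\cap X$ with $|D|\le w$ and $N(D)=N(S\cap X)$. We have
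$$S\cap X=\{x\in X:\ x\text{ does not attack itself and }N(x)\subseteq N(D)\}.$$
The inclusion from left to right is clear. Conversely, all attackers of such an $x$ lie in $N(D)\subseteq N^+(S)$, so completeness gives $x\in S$. This proves (T1).

Put $c=tw^t$. Let $B$ consist of all $v\in A$ for which every independent $N(v)$-private set has at most $c$ elements. This set does not depend on the cut. It can be computed by testing all sets of size $c+1$.

*Property (T2).* Only arguments in $Y=N(B\setminus L)\cap L$ contribute to the set in (T2). By (P) and the mim-width bound, $Y$ is covered by the neighborhoods of at most $k$ members of $B$. Hence independent $Y$-private sets have at most $kc$ elements.

By (P), $N(S)\cap Y=N(D')\cap Y$ for some $D'$ of size at most $kc$. Since $U(S)=A\setminus(S\cup N(S))$, the sets $D'$ and $S\cap X$ determine $U(S)\cap X\cap Y$. They therefore determine the set in (T2) outside $C$. Trying all possibilities gives a list of polynomial size.

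*Property (T3).* Let $J\subseteq X$ be independent. Apply Claim 1 with $T=J$, $Y=A$ and $s=w$. We obtain $C_J\subseteq J$ of size at most $wt$, and a cover of $N(J\setminus C_J)$ by at most $w^t$ sets $Y_j$. Each $Y_j$ is complete to an independent set of size $t$.

An independent $Y_j$-private set of size $t$ would give an obstruction of type (ii). Hence every $v\in J\setminus C_J$ belongs to $B$. It follows that independent subsets of $X\setminus B$ have at most $wt$ elements.

In a matching as in (T3), at most $w$ edges meet $C$, and the others have both ends in $X$. So it has at most $w+wt$ edges. ∎

### Proof of Lemma 14

Write $\omega=\omega(K)$. Hidden constants depend only on $t$.

**Step 1: a graph of bounded degree.** Let $X$ be the set of first entries of pairs in $K$, and let $Y$ be the set of all other vertices occurring in these pairs. Each vertex occurs in at most $\omega$ pairs of $K$, and $G[X]$ has clique number at most $\omega$.

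Let $H$ be $G[X\cup Y]$ without the edges inside $Y$. In a tree decomposition of $H$, replace each vertex by the pairs of $K$ containing it. Every pair is an edge of $H$, and adjacent pairs share a vertex or are joined by an edge of $H$. So we obtain a tree decomposition of $K$, and
$$\mathrm{tw}(K)+1\le\omega\,(\mathrm{tw}(H)+1).$$

Take $W\subseteq H$ from Proposition 4(2), adding isolated vertices so that it is spanning. For $v\in X$, let $Y_v$ be the set of its $W$-neighbors in $Y$. Define $\Gamma$ on $X$ by joining distinct $v,x$ if $vx\in E(W)$ or $Y_v\cap Y_x\ne\emptyset$.

The graph $\Gamma$ has degree at most six. The $W$-neighbors of each $y\in Y$ form a clique of $\Gamma$, so $\mathrm{tw}(W)\le\max\{3,\mathrm{tw}(\Gamma)\}$. It therefore suffices to construct an AF with conflict graph $G[X\cup Y]$ for which
$$\mathrm{tw}(\Gamma)=O\bigl((\omega k)^t\bigr). \tag{3}$$

**Step 2: directing the attacks.** Properly color $\Gamma$ with colors $1,\dots,7$. The *children* of $v$ are its neighbors of smaller color. Let $D(v)$ consist of $v$ and all its descendants.

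Start with every edge as a mutual attack, and process $X$ in order of increasing color. At $v$, we delete the attacks from $v$ to a set $I(v)\subseteq Y_v$. No other attack is ever deleted. Thus:

**(A)** A set $S\subseteq X$ is admissible exactly when it is independent and $I(v)\subseteq N^+(S)$ for every $v\in S$.

Along the way we construct admissible sets $S_v$ with $v\in S_v\subseteq D(v)$. Later deletions do not affect them.

At $v$, choose a maximal set $J_v$ of children such that
$$S_v=\{v\}\cup\bigcup_{x\in J_v}S_x$$
is independent. For $x\in J_v$, put $T_x=Y_v\cap N^+(S_x)$. This set is nonempty. Indeed, $x$ is not adjacent to $v$ in $G$, so there is some $y\in Y_v\cap Y_x$. This $y$ attacks $x$, so the admissible set $S_x$ attacks $y$.

Let $I(v)$ be an inclusion-minimal set meeting every $T_x$ with $x\in J_v$. By minimality, each $y\in I(v)$ has a child $x(y)\in J_v$ with
$$T_{x(y)}\cap I(v)=\{y\}.$$
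In particular, $S_v$ attacks all of $I(v)$ and is admissible by (A).

**Claim 2.** *If $D(v)$ meets both parts of a bipartition $(L,\overline L)$, then two admissible subsets of $D(v)$ have a crossover that is not admissible.*

*Proof.* Passing to a descendant if necessary, assume that $D(x)$ lies within one part for every child $x$ of $v$. Say $v\in L$. Then some child $x$ has $D(x)\subseteq\overline L$.

Suppose first that such a child $x$ belongs to $J_v$. The set
$$S=\{v\}\cup S_x\cup\bigcup_{y\in I(v)\setminus T_x}S_{x(y)}$$
is admissible by (A). Choose $y_0\in I(v)\cap T_x$. Neither $v$ nor any of the displayed sets $S_{x(y)}$ attacks $y_0$, and $S_x\subseteq\overline L$. So $S\cap L$ contains $v$ but does not attack $y_0$. It is a non-admissible crossover of $S$ and $\emptyset$.

Otherwise $S_v\subseteq L$, and $S_x\subseteq\overline L$ for some child $x\notin J_v$. The crossover $S_v\cup S_x$ is not independent, by maximality of $J_v$. ∎

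**Step 3: a fooling family.** Given an encoding of width $k$, take the bipartition that Lemma 11 provides for $\Gamma$. We may assume $\mathrm{tw}(\Gamma)\ge1$. For each crossing edge, its end $v$ of larger color satisfies the hypothesis of Claim 2. There are $\Omega(\mathrm{tw}(\Gamma))$ such vertices.

Put $E(v)=D(v)\cup\bigcup_{x\in D(v)}Y_x$. This set lies within distance 13 of $v$ in the subcubic graph $W$. We can therefore greedily choose $m=\Omega(\mathrm{tw}(\Gamma))$ of these vertices, $v_1,\dots,v_m$, whose sets $E(v_i)$ are pairwise disjoint. Each of these sets has bounded size.

Say that distinct $i,j$ *interfere* if $G$ has an edge between $D(v_i)$ and $E(v_j)$, or between $D(v_j)$ and $E(v_i)$.

Any $t$ vertices have fewer than $(\omega+t)^t$ common neighbors in $X$. Otherwise Ramsey's theorem would give $t$ independent common neighbors, and hence an adm-obstruction. Let $d(x)$ count the neighbors of $x$ in $\bigcup_iE(v_i)$. Double counting gives
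$$\sum_{x\in\bigcup_iD(v_i)}\binom{d(x)}t=O(\omega^tm^t).$$
By convexity, $\sum_xd(x)=O(\omega m^{2-1/t})$. This also bounds the number of interfering pairs. Turán's theorem now gives $r=\Omega(m^{1/t}/\omega)$ pairwise non-interfering indices.

By (A), a union of subsets of the corresponding sets $D(v_i)$ is admissible exactly when each subset is. For each of the $r$ indices, choose one of the two sets from Claim 2, and take the union. This gives $2^r$ admissible sets.

Two different unions differ at some index, where one of their crossovers is not admissible. So they form a fooling family, and $r\le3k$ by Lemma 11. Hence $m=O((\omega k)^t)$, which proves (3). ∎
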